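# Can Linear Attention Beat Linear Forecasters In-Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Self-Attention (LSA) is the usual tractable model of a Transformer for time series forecasting, and existing theory describes it as linear regression at best. We show that this description fails on sliding-window (Hankel) inputs. Subtracting two overlapping blocks of the Hankel Gram matrix cancels everything except the first and last windows, which gives the network nonlinear access to the recent past. For single-head, attention-only networks we prove that: (1) one layer beats linear regression, by a margin that persists at infinite context, whenever a certain fourth moment is nonzero; (2) with enough layers and a long enough window, task-independent weights approach the Bayes risk under every prior over stationary mixing processes with a sub-Gaussian marginal; and (3) on smooth nonlinear autoregressions with window length $p$, the best excess risk at unlimited depth and context is $(C_f+o(1))/p^2$, with $C_f$ explicit.

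> *"In my beginning is my end."* — T. S. Eliot

## 1 Introduction

Simple linear models often forecast time series as well as Transformers do [ZCZX23]. Zhou, Wang, Goel and Zhang [ZWGZ25] proposed a representational explanation. They feed the Hankel matrix of a series of length $n$ to an LSA network and study a gap of order $1/n$ between one layer and linear regression on autoregressive data. They also argue that the cubic features of LSA collapse onto the last $p$ lags as $n\to\infty$. For independent Gaussian inputs and a fixed target, LSA provably cannot beat the best affine predictor at any depth [SJA25].

On autoregressive data, however, linear regression is already Bayes optimal, so nothing can beat it. This leaves a basic question open:

> *When a better forecast than the linear one exists, how much of the improvement can LSA obtain from a Hankel input?*

We show that it can obtain all of it as the window grows, and we find the exact rate. We use the architecture of [ZWGZ25] unchanged: one head, no Softmax, no feed-forward layers, no positional encoding and no extra rows.

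Our contributions are as follows:

- We give a fourth-moment criterion under which one layer beats linear regression. For regular Markov processes it is also necessary (Section 3.1).
- We prove that deep LSA is universally Bayes consistent in context, and we identify its exact limiting risk on regular Markov processes (Section 3.2).
- We show that the remaining gap on nonlinear autoregressions has order $1/p^2$, with matching upper and lower constants (Section 3.3).

### 1.1 Related Work

**Limits of Linear Attention.** The closest work is [ZWGZ25], whose model we adopt. Sun, Jadbabaie and Azizan [SJA25] prove the barrier mentioned above and overcome it by adding feed-forward layers. Letey et al. [LRL+26] find that a reduced linear-attention block uses only the linear Hermite component of a nonlinear target. Cole et al. [CZLZ25] show that deep linear Transformers can emulate least squares on linear dynamical systems. To our knowledge, Bayes consistency of attention-only LSA on nonlinear series has not been shown before.

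**Tools from Other Areas.** Identity (1) below is a classical displacement identity, and the non-uniqueness of its factors under hyperbolic rotations is also classical [KKM79, KS95]. Gai, Li and Zhang [GLZ26] prove that attention heads generate all positive-degree Gram polynomials as a Lie algebra. We use their radial brackets to obtain a fixed-width construction. Our sharp lower bound is a second-order information inequality in the style of Bhattacharyya and Van Trees [VT68]. The matching upper bound uses Le Cam's one-step estimator [LC56].

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $e_i$ for coordinate vectors, and $x_{a:b}=(x_a,\dots,x_b)^\top$. The matrix $\Pi=I_p-\mathbf 1\mathbf 1^\top/p$ centers a vector.

### 2.1 Time Series

**Definition 2.1 (Tasks).** A *task* is the law $\mu$ of a strictly stationary real sequence $(x_t)_{t\in\mathbb Z}$ that has positive variance and is mixing. Here mixing means that $\mathrm{Cov}_\mu(F,G\circ\mathrm{shift}^n)\to0$ for all square-integrable $F,G$. Data are generated by drawing $\mu$ from a prior and then $x\sim\mu$. A *single task* is a point-mass prior.

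Throughout, we assume $\mathbb E\exp(cx_0^2)<\infty$ for some $c>0$, where $\mathbb E$ includes the prior. The benchmark is an oracle that knows the task and the whole past:
$$R_{\rm Bayes}:=\mathbb E\big(x_1-\mathbb E_\mu[x_1\mid x_0,x_{-1},\dots]\big)^2 .$$

**Definition 2.2 (Regular Task).** A single task is *$k$-regular* if it is $\beta$-mixing and Markov of order $k$, with a bounded, continuous, positive transition density.

**Definition 2.3 (NAR($k$) Process).** A nonlinear autoregression is the stationary solution of
$$x_{t+1}=f(x_{t-k+1:t})+\varepsilon_{t+1},\qquad \varepsilon_t\overset{\rm iid}\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$
Here $f$ is the sum of a stable linear AR($k$) predictor and a $C^4$ function that is bounded together with its derivatives up to order four.

The state chain of a NAR process has a positive continuous $k$-step density and satisfies a geometric drift condition. It is therefore geometrically ergodic [MT93, Theorem 15.0.1], hence geometrically $\beta$-mixing [Bra05, Theorem 3.7] and $k$-regular. The tail assumption holds because $x_t$ is a Gaussian plus a bounded variable.

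### 2.2 Transformer Architecture

**Definition 2.4 (LSA).** For $H\in\mathbb R^{(p+1)\times(m+1)}$, mask $M=\mathrm{diag}(I_m,0)$ and weights $P,Q\in\mathbb R^{(p+1)\times(p+1)}$, a layer is
$$\mathsf{LSA}(H)=H+\tfrac1m PHM(H^\top QH).$$
A network of depth $L$ composes $L$ layers with separate weights.

### 2.3 In-Context Time Series Forecasting

Let $m=n-p$, and write
$$u_n:=x_{1:p},\qquad v_n:=x_{m+1:n}$$
for the first and last windows. The Hankel input $H_n$ has columns $x_{t:t+p}$ for $1\le t\le m$, followed by the query column $(v_n^\top,0)^\top$. The forecast $\hat x_{n+1}$ is the bottom-right entry of the output. Define
$$R_{n,p,L}:=\inf_{\text{depth-}L\text{ networks}}\mathbb E(x_{n+1}-\hat x_{n+1})^2 .$$
The weights may depend on $n$ and on the prior, but not on the sampled task.

## 3 Main Results

Section 3.1 identifies the source of nonlinearity, Section 3.2 determines what depth can do with it, and Section 3.3 quantifies what remains out of reach. Complete proofs are in the appendix.

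### 3.1 Boundary View

Let $S=H_nMH_n^\top$, so that $S_{ij}=\sum_{t=1}^m x_{t+i-1}x_{t+j-1}$.

**Lemma 3.1 (Readout and displacement).** Every network outputs $\hat x_{n+1}=v_n^\top w(S)$ for a polynomial map $w$. Moreover, for $1\le i,j\le p$,
$$S_{i+1,j+1}-S_{ij}=(D_n)_{ij},\qquad D_n:=v_nv_n^\top-u_nu_n^\top. \tag{1}$$

*Proof.* A layer sends $WH_n$ to $(I+m^{-1}PWSW^\top Q)WH_n$. By induction the output is $W(S)H_n$ with $W$ polynomial. Identity (1) follows by telescoping. ∎

Thus the coefficient vector $w(S)$ can depend on the query $v_n$ itself, with the first window acting as noise.

To describe the limit, let $u$ be a copy of $x_{1:p}$ and $(v,y)$ a copy of $(x_{1:p},x_{p+1})$, independent given $\mu$. Put
$$D=vv^\top-uu^\top,\qquad s=\mathbb E_\mu x_0^2 .$$

**Theorem 3.2 (One layer can beat linear regression).** Fix a single task. Let $\xi=y-\rho^\top v$ be the least-squares residual, and let $R_{\rm lin}(p)=\mathbb E\xi^2$.

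1. If $\mathbb E[\xi v_iv_jv_l]\ne0$ for some $i,j,l$, then $\limsup_nR_{n,p,1}<R_{\rm lin}(p)$.
2. If all these moments vanish and the task is $k$-regular with $k\le p$, then $\lim_nR_{n,p,1}=R_{\rm lin}(p)$.

**Remark 3.3 (The feature span does not collapse).** Each feature $S_{ij}(v_n)_l/m$ is asymptotically a multiple of one lag, as [ZWGZ25] observe. Their further assertion that the *span* collapses (their Appendix E) does not follow. By (1), the span contains $(D_n)_{ij}(v_n)_l$ for every $n$.

### 3.2 The Exact Limit and Universal Consistency (Core Result)

Define
$$R^*(p):=\inf_{w\ \rm Borel}\mathbb E\big(y-v^\top w(s,D)\big)^2 .$$

**Theorem 3.4 (Exact limit).**

1. For every prior and every $p\ge1$, $\ \inf_L\limsup_nR_{n,p,L}\le R^*(p)$.
2. For a $k$-regular task and $p\ge k$, $\ \lim_n\inf_LR_{n,p,L}=R^*(p)$.

**Theorem 3.5 (Universal Bayes consistency).** For every prior, $R^*(p)\to R_{\rm Bayes}$ as $p\to\infty$. Hence for every $\delta>0$ there are $p$ and $L$ such that
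$$R_{n,p,L}\le R_{\rm Bayes}+\delta\qquad\text{for all large }n.$$

**What this says.** A network whose size does not grow with the context can nearly match an oracle that knows the task. The dynamics may be nonlinear, non-Markov or deterministic. On regular tasks, letting the depth grow with $n$ gives no improvement over $R^*(p)$.

*Proof Sketch.* Commutators of layers produce every polynomial in $S$ at small amplitude. The label slot starts at zero, so a final layer can amplify the result. Conversely, for regular tasks, the part of $S$ not determined by $D_n$ becomes independent of both windows. For large $p$, the centered windows are nearly orthogonal, so $D$ nearly determines $v$ up to sign. The sign is harmless, because symmetrizing the prior preserves both risks and makes the Bayes predictor odd.

> **Takeaway 1: Overlapping Windows Supply the Nonlinearity.** The linear barrier for independent tokens does not hold for Hankel tokens. Attention alone can approach the Bayes forecast.

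### 3.3 A Sharp Gap in the Window Length

For a NAR($k$) process, let $U,V$ be independent copies of $x_{1:k}$, and set
$$\varphi(V,U)=U^\top\nabla^2f(V)\,U+V^\top\nabla f(V)-f(V),$$
$$\mathcal I=4+\frac2{\sigma^2}\,\mathbb E\big(f(U)-U^\top\nabla f(V)\big)^2 .$$

**Theorem 3.6 (Explicit $1/p^2$ rate).** For every NAR($k$) process, as $p\to\infty$,
$$\lim_{n\to\infty}\inf_LR_{n,p,L}=\sigma^2+\frac{C_f+o(1)}{p^2},\qquad C_f=\frac{\mathbb E\varphi^2}{2\,\mathcal I^2}.$$
Unless $f$ is linear, $C_f>0$ and the left side exceeds $\sigma^2$ for every $p\ge k$.

**Remark 3.7 (Why the rate is $1/p^2$).** The matrix $D$ is unchanged by the hyperbolic rotations
$$B_t(v,u)=(v\cosh t+u\sinh t,\ v\sinh t+u\cosh t).$$
The unknown angle has Fisher information about $\mathcal Ip$, so it can be located to within order $p^{-1/2}$. Along an orbit, $v^\top w(D)$ is an arbitrary combination of $\cosh t$ and $\sinh t$. It can match the value and slope of $f$, but not the curvature, and the curvature mismatch is $\varphi$. The error therefore has order $1/p$, and its square has order $1/p^2$.

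> **Takeaway 2: The Window Sets the Limit.** On nonlinear autoregressions, neither depth nor context removes the gap to Bayes. A longer window does, even after $p$ exceeds the order of the process.

## 4 Worked Examples

Both series below are uncorrelated, so their best linear predictor from any number of lags is zero. We take $p=L=1$.

**A chaotic map.** Let $x_{t+1}=4x_t^3-3x_t$, with $x_t=\cos(3^t\Theta)$ for $t\ge0$ and $\Theta$ uniform on $[0,2\pi]$. Every linear predictor has risk at least $1/2$. Construction (4) in Appendix B gives the limiting predictor $\frac43(v^2-u^2)v-\frac13v$. Its error is $\frac23\big(y+v(2u^2-1)\big)$, so its risk is $\frac49(\frac12+\frac14)=\frac13$.

**A linear process.** Let $x_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\psi_0=-\frac12$ and $\psi_j=\frac32\,2^{-j}$ for $j\ge1$. Take the innovations centered and uniform with variance one, so their fourth cumulant is $-\frac65$. This is an all-pass process, a classical setting for nonlinear prediction [Ros00]. Here
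$$\mathbb E[x_1x_0^3]=-\tfrac65\sum_j\psi_{j+1}\psi_j^3=-\tfrac65\cdot\tfrac3{40}\ne0 .$$
By Theorem 3.2, one layer beats every linear predictor. This process belongs to the class in Appendix H of [ZWGZ25]. The gap studied there is a distance between the LSA and linear *predictions*, and the example shows that it need not be an excess risk.

## 5 Discussion

**Large weights.** Our results concern representation in exact arithmetic. We ran no experiments and make no claim about training. On regular tasks, a one-layer network with $\|P\|\|Q\|=o(n)$ gains nothing over linear regression in the limit (Appendix B). The deep construction also uses large weights, and we do not bound the depth needed for a given accuracy.

**Zero padding.** If the context is preceded by $p$ zeros, then $D_n=v_nv_n^\top$, and the proof of Theorem 3.4(1) applies with $u=0$. For odd $f$ and $p=k$, the vector $w=f(v)v/|v|^2$ is a function of $D$ and attains $\sigma^2$. In this case the whole gap of Theorem 3.6 is caused by the first $p$ observations.

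## 6 Conclusion

On Hankel inputs, LSA can compute with the difference between the outer products of the last and first windows. This lets one layer beat linear regression and makes deep networks Bayes consistent. On nonlinear autoregressions, the ambiguity in separating the two windows costs $C_f/p^2$ to leading order.

## References

[Bil61] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. AMS* 12, 1961.

[Bra05] R. Bradley. Basic properties of strong mixing conditions. *Probability Surveys* 2, 2005.

[CZLZ25] F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. arXiv:2502.08136.

[GLZ26] K. Gai, X. Li, S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913.

[KKM79] T. Kailath, S.-Y. Kung, M. Morf. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68, 1979.

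[KS95] T. Kailath, A. Sayed. Displacement structure: theory and applications. *SIAM Review* 37, 1995.

[LC56] L. Le Cam. On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium*, 1956.

[LRL+26] M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761.

[MT93] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[Ros00] M. Rosenblatt. *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer, 2000.

[SJA25] H. Sun, A. Jadbabaie, N. Azizan. On the role of transformer feed-forward layers in nonlinear in-context learning. arXiv:2501.18187.

[VT68] H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[Yok80] R. Yokoyama. Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52, 1980.

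[ZCZX23] A. Zeng, M. Chen, L. Zhang, Q. Xu. Are transformers effective for time series forecasting? *AAAI*, 2023.

[ZWGZ25] Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why do transformers fail to forecast time series in-context? arXiv:2510.09776.

# Appendix

**Roadmap.** Appendix A proves Theorem 3.4(1). Appendix B proves Theorems 3.4(2) and 3.2. Appendices C and D prove Theorems 3.5 and 3.6.

## A What Depth Can Compute

**Goal.** We approximate any polynomial readout with one head and $p+1$ rows.

**Setup.** Absorb $1/m$ into $P$. A network acts as $H\mapsto W(S)H$, where $W$ is a matrix polynomial in a symmetric matrix $S$ and $W(0)=I$. One layer is $I+PSQ$, and composition is
$$(W\circ W')(S)=W\big(W'(S)\,S\,W'(S)^\top\big)\,W'(S).$$
Multiplying every $P$ by $t$ replaces $W(S)$ by $W(tS)$.

Let $\mathcal E_r$ be the space of homogeneous matrix polynomials of degree $r$. Write $\partial_BA$ for the derivative of $A$ at $S$ in the direction $BS+SB^\top$, and set
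$$[A,B]=AB-BA+\partial_BA-\partial_AB .$$

**Lemma A.1 (All Taylor polynomials are realized).** For every $r\ge1$ and every matrix polynomial $W$ with $W(0)=I$, some network agrees with $W$ up to degree $r$.

*Proof.* **Step 1: the brackets $[\mathcal E_1,\mathcal E_j]$ span $\mathcal E_{j+1}$.** This is the generation result of [GLZ26], and we include a short verification. For a linear form $\lambda(S)$ and $B\in\mathcal E_j$, Euler's identity gives
$$[\lambda I,B]=(\partial_B\lambda)I-2j\lambda B .$$
It therefore suffices to obtain all scalar polynomials of degree $j+1$ times $I$. For $j\ge2$, take $B=qI$, which gives $(2-2j)\lambda qI$.

For $j=1$ and a constant matrix $C$,
$$[\lambda'I,\lambda C]-[\lambda I,\lambda'C]=(\lambda\,\partial_C\lambda'-\lambda'\,\partial_C\lambda)I .$$
The choices $C=e_ie_i^\top$ give $S_{ab}S_{cd}$ whenever the multisets $\{a,b\}$ and $\{c,d\}$ differ. Now let $C=e_be_a^\top$ with $a\ne b$. The pair $(\lambda,\lambda')=(S_{aa},S_{ab})$ gives $S_{aa}^2$, and the pair $(S_{ab},S_{bb})$ gives $2S_{ab}^2-S_{aa}S_{bb}$. Together these span all quadratics.

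**Step 2: a group of truncations.** Let $\mathcal G_r$ consist of all $W$ with $W(0)=I$, modulo terms of degree above $r$. If $W-I$ and $W'-I$ have lowest terms $A\in\mathcal E_i$ and $B\in\mathcal E_j$, then
$$W\circ W'=W+W'-I+AB+\partial_BA+(\text{terms of degree}>i+j).$$
Inverses can thus be found degree by degree, so $\mathcal G_r$ is a group. The same formula shows that $I+\mathcal E_r$ is central, and that the group commutator of $W$ and $W'$ is $I+[A,B]$ when $i+j=r$.

**Step 3: induction on $r$.** Composition adds linear terms, and single layers realize all multiples of $S_{ab}e_ie_j^\top$. This settles $r=1$.

For $r\ge2$, let $\mathcal Z$ be the set of $Z\in\mathcal E_r$ such that some network equals $I+Z$ in $\mathcal G_r$. Composition and rescaling show that $\mathcal Z$ is a convex cone. Given $A\in\mathcal E_1$ and $B\in\mathcal E_{r-1}$, choose networks $g,g',h,h'$ that agree up to degree $r-1$ with $I+A$, its inverse, $I+B$ and its inverse. In $\mathcal G_r$ we have $g'=g^{-1}\circ(I+Z_1)$ and $h'=h^{-1}\circ(I+Z_2)$ for some $Z_1,Z_2\in\mathcal E_r$. Hence
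$$g^N\circ h^N\circ g'^N\circ h'^N=I+N^2[A,B]+N(Z_1+Z_2).$$
Letting $N\to\infty$ shows that $[A,B]$ lies in the closure of $\mathcal Z$, and likewise $[-A,B]$. By Step 1, $\mathcal Z$ is dense in $\mathcal E_r$. A dense convex subset of a finite-dimensional space is the whole space. So any discrepancy in degree $r$ can be corrected. ∎

**Lemma A.2 (Polynomials suffice).** The value $R^*(p)$ is unchanged if $w$ is restricted to the form $s^2q(s,D)$ with $q$ a polynomial map.

*Proof.* Since $s>0$, dominated convergence lets us assume that $w$ is bounded and vanishes for $s$ near zero. Then $w/s^2$ is bounded. Let $\nu$ be the law of $(s,D)$ weighted by $s^4|v|^2$, so that
$$\mathbb E(v^\top w-s^2v^\top q)^2\le\int|w/s^2-q|^2\,d\nu .$$
By the tail assumption and the inequalities of Jensen and Hölder, $\nu$ has a finite exponential moment. Polynomials are therefore dense in $L^2(\nu)$. Indeed, if $g$ is orthogonal to them, the Fourier transform of $g\nu$ is analytic with all derivatives zero at the origin, so $g=0$. ∎

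**Proof of Theorem 3.4(1).** Fix a polynomial map $q$ and put $\hat s=S_{11}/m$. By (1), $\hat s\,q(\hat s,D_n)$ is a sum of terms $c\,\chi(S)e_j$ with $j\le p$. Each $\chi$ is a monomial of some degree $r\ge1$, and only the coefficients $c$ depend on $n$.

For each term, Lemma A.1 gives a network equal to $I+\mathrm{sign}(c)\chi(S)e_{p+1}e_j^\top$ up to degree $r$. Rescale it by $t=(\epsilon|c|)^{1/r}$, and compose all these networks. For fixed $n$ and $\epsilon\to0$, the result is, coefficientwise,
$$W=I+\epsilon\,e_{p+1}\big(\hat s\,q(\hat s,D_n)^\top,\,0\big)+o(\epsilon).$$
Append the layer $I+(\epsilon m)^{-1}S_{11}e_{p+1}e_{p+1}^\top$. Because the label slot starts at zero, the forecast converges to $\hat s^2v_n^\top q(\hat s,D_n)$. The convergence is coefficientwise at bounded degree, hence in $L^2$. The depth is bounded independently of $n$ and $\epsilon$.

Now let $n\to\infty$. The ergodic theorem gives $\hat s\to s$ in every $L^a$ with $a<\infty$. For every polynomial $G$, mixing given $\mu$ and dominated convergence over $\mu$ give
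$$\mathbb E\,G(s,u_n,v_n,x_{n+1})\to\mathbb E\,G(s,u,v,y). \tag{2}$$
The risk thus tends to $\mathbb E(y-s^2v^\top q(s,D))^2$, and Lemma A.2 finishes the proof. ∎

## B The Interior of the Context Adds Nothing

**Goal.** We prove a lower bound that is uniform over depth.

**Setup.** The task is $k$-regular with $k\le p$, so $s$ is constant. Let $T_n=(\sum_{t=1}^mx_tx_{t+h})_{h=0}^p$ be the first row of $S$. By (1), $S$ is a linear function of $(T_n,D_n)$, with coefficients independent of $n$.

**Lemma B.1 (Decoupling).** For every $\delta>0$ and all large $n$, the law of $(T_n,u_n,v_n,x_{n+1})$ is within $\delta$ in total variation of the law of $(T',u,v,y)$, for some $T'$ independent of $(u,v,y)$.

*Proof.* Fix $K>p$. Define $T'$ like $T_n$, but summing over $K<t\le m-K$, and put $\zeta=T_n-T'$. Then $\mathbb E|\zeta|$ is bounded in $n$.

Tile as much of $(K+p,\,m-K]$ as possible with alternating *separators* of length $p$ and *blocks* of length $p+1$, beginning and ending with a separator. Let $\mathcal O$ be generated by all coordinates outside the blocks. The variables $\zeta,u_n,v_n,x_{n+1}$ are $\mathcal O$-measurable.

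Given $\mathcal O$, the blocks are independent by the Markov property. Moreover, $T'$ is an $\mathcal O$-measurable vector plus one term $\Phi(b;z)$ for each block $b$. Here $z$ lists the two adjacent separators, and $\Phi$ collects the lagged products that involve $b$.

We have $\Phi(b;0)=(\sum_ib_ib_{i+h})_{h=0}^p$, whose Jacobian at $b=e_1$ is $\mathrm{diag}(2,1,\dots,1)$. The conditional density of $b$ is bounded below on bounded sets of $(b,z)$. Apply the inverse function theorem to $(b,z)\mapsto(\Phi(b;z),z)$. It gives $\eta,c>0$ and a cube $\mathcal C$ such that the conditional law of $\Phi(b;z)$ dominates $c\,\mathrm{Unif}(\mathcal C)$ whenever $|z|\le\eta$. By the ergodic theorem, the number of blocks with $|z|\le\eta$ tends to infinity in probability.

We can therefore realize $T'$ as $T''$ plus a sum of $N_n$ vectors that are i.i.d. uniform on $\mathcal C$ given $(\mathcal O,T'',N_n)$, with $N_n\to\infty$ in probability. The coordinates of this sum are independent and have unimodal densities bounded by $C/\sqrt{N_n}$. Shifting it by $\zeta$ changes its law by at most $C'|\zeta|/\sqrt{N_n}$ in total variation. So replacing $T_n$ by $T'$ changes the joint law by $o(1)$.

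Finally, $u_n$, $T'$ and $(v_n,x_{n+1})$ depend on time intervals at least $K-p$ apart. Their joint law is within $2\beta(K-p)$ of the product of their laws. Take $K$ large. ∎

**Proposition B.2.** Let $\mathcal W$ be the class of constant maps, of affine maps, or of all Borel maps of $D$. If $w_n(t,\cdot)\in\mathcal W$ for all $n$ and $t$, then
$$\liminf_n\mathbb E\big(x_{n+1}-v_n^\top w_n(T_n,D_n)\big)^2\ge\inf_{w\in\mathcal W}\mathbb E\big(y-v^\top w(D)\big)^2 .$$

*Proof.* Truncate the loss at $\kappa$, apply Lemma B.1, and condition on $T'$. The left side is then at least $\inf_{w\in\mathcal W}\mathbb E\min\{(y-v^\top w(D))^2,\kappa\}$.

To remove the truncation, we claim that for square-integrable $Y\in\mathbb R$ and $Z\in\mathbb R^d$,
$$\inf_a\mathbb E\min\{(Y-a^\top Z)^2,\kappa\}\ \nearrow\ \min_a\mathbb E(Y-a^\top Z)^2\qquad(\kappa\to\infty). \tag{3}$$
Take near-minimizers $a_\kappa$ in the range of $\mathbb EZZ^\top$. If they have a bounded subsequence, Fatou's lemma proves (3). Otherwise, along a subsequence, $|a_\kappa|\to\infty$ and $a_\kappa/|a_\kappa|\to a$ with $\mathbb P(a^\top Z\ne0)>0$. Fatou's lemma then sends the left side to infinity, although it is at most $\mathbb EY^2$.

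For constant or affine maps, (3) applies directly. For Borel maps, apply it conditionally on $D$ and use monotone convergence. The conditional minimizer $\mathbb E[vv^\top\mid D]^+\,\mathbb E[vy\mid D]$ is Borel. ∎

**Proof of Theorem 3.4(2).** Lemma 3.1 and Proposition B.2 give the lower bound for any sequence of networks. Part (1) gives the upper bound. ∎

**Proof of Theorem 3.2.** The first part does not use regularity. For $i\le j\le p$, put $b^\pm=e_{j+1}\pm e_i$ and $a^\pm=e_{i+1}\mp e_j$. By (1),
$$(b^\pm)^\top Sa^\pm=(D_n)_{ij}\mp\sum_{t=i}^{j-1}(D_n)_{t,t+1}=:q^\pm(D_n).$$
Since $\mathbb E[\xi v]=0$ and $u$ is independent of $(v,y)$, we have $\mathbb E[\xi D_{ij}v_l]=\mathbb E[\xi v_iv_jv_l]$. If this is nonzero, one of the two signs gives $(b,a,q)$ with $\mathbb E[\xi q(D)v_l]\ne0$.

The number $\gamma=\mathbb E(b^\top x_{1:p+1})^2$ is positive, since otherwise the process would be periodic. For $\alpha\in\mathbb R^p$ and $c\in\mathbb R$, take
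$$P=e_{p+1}b^\top,\qquad Q=\gamma^{-1}b\,(\alpha^\top,0)+mc\,ae_l^\top. \tag{4}$$
The forecast is $\frac{b^\top Sb}{m\gamma}\alpha^\top v_n+c\,q(D_n)(v_n)_l$. By the ergodic theorem and (2), its risk tends to $\mathbb E(y-\alpha^\top v-c\,q(D)v_l)^2$. With $\alpha=\rho$ and the best $c$, this equals
$$R_{\rm lin}(p)-\frac{(\mathbb E[\xi q(D)v_l])^2}{\mathbb E(q(D)v_l)^2}<R_{\rm lin}(p).$$

For the second part, $\xi$ is orthogonal to $v^\top w(D)$ for every affine $w$. A one-layer readout is linear in $S$, so Proposition B.2 gives the lower bound $R_{\rm lin}(p)$. Construction (4) with $c=0$ attains it. ∎

If $\|P\|\|Q\|=o(n)$, the part of a one-layer forecast involving $D_n$ tends to zero in $L^2$. Proposition B.2 with constant maps then gives the claim made in Section 5.

## C Universal Consistency

**Goal.** We recover the last window from $D$, approximately and up to sign.

**Lemma C.1 (Canonical pair).** Suppose $\Pi v$ and $\Pi u$ are linearly independent, which is equivalent to $\mathrm{rank}(\Pi D\Pi)=2$. Put
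$$\theta=\frac14\log\frac{|\Pi(v+u)|^2}{|\Pi(v-u)|^2},\qquad(v^\circ,u^\circ)=B_{-\theta}(v,u).$$
Then $\Pi v^\circ\perp\Pi u^\circ$, and $D$ determines each of $v^\circ$ and $u^\circ$ up to sign.

*Proof.* The map $B_t$ multiplies $v\pm u$ by $e^{\pm t}$, so it adds $t$ to $\theta$. The condition $\theta=0$ says that the centered vectors are orthogonal. Any pair with the same $D$ spans the range of $D$, so it equals $[v\ u]g$ with $g\,\mathrm{diag}(1,-1)\,g^\top=\mathrm{diag}(1,-1)$. Every such $g$ is a hyperbolic rotation composed with sign changes, and sign changes preserve $|\theta|$. The pairs with $\theta=0$ are therefore exactly $(\pm v^\circ,\pm u^\circ)$. ∎

**Proof of Theorem 3.5.** We have $R^*(p)\ge R_{\rm Bayes}$, because $u$ is independent of $(v,y)$ given $\mu$.

**Step 1: symmetrization.** Replace the sampled task by its reflection under $x\mapsto-x$ with probability $1/2$. This preserves $R_{\rm Bayes}$. It also preserves $R^*(p)$, since negating $(u,v,y)$ fixes $s$, $D$ and the loss. So we may assume that the unconditional law of $x$ is symmetric.

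**Step 2: an odd, nearly optimal predictor.** Backward ergodic averages determine $\mu$, so $\mathbb E[x_1\mid x_0,x_{-1},\dots]$ is the oracle forecast. Fix $\eta>0$. By martingale convergence and density, there are $k$ and a bounded Lipschitz $h$ with
$$\mathbb E(x_1-h(x_{1-k:0}))^2\le R_{\rm Bayes}+\eta .$$
By symmetry $-h(-\,\cdot)$ has the same risk, so by convexity we may take $h$ odd. Below, $h$ acts on the last $k$ coordinates of its argument.

**Step 3: the readout.** Fix $\delta>0$. Set $w=0$ if $\mathrm{rank}(\Pi D\Pi)<2$, and otherwise set
$$w=\frac{h(v^\circ)\,\Pi v^\circ}{\max\{|\Pi v^\circ|^2,\delta p\}}.$$
This is a function of $D$ because $h$ is odd. Since $v=v^\circ\cosh\theta+u^\circ\sinh\theta$,
$$v^\top w=h(v^\circ)\cosh\theta\cdot\min\{1,|\Pi v^\circ|^2/(\delta p)\}.$$

Given $\mu$, two independent copies of the process are jointly ergodic. Hence, in probability, $|\Pi v|^2/p$ and $|\Pi u|^2/p$ tend to $\mathrm{Var}_\mu(x_0)>0$, and $v^\top\Pi u/p\to0$. It follows that the rank is two with probability tending to one, that $\theta\to0$, and that
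$$v^\top w-h(v)\min\{1,\mathrm{Var}_\mu(x_0)/\delta\}\to0\quad\text{in probability.}$$
The bound $|v^\top w|\le\sup|h|\cdot|v|/\sqrt{\delta p}$ gives bounded fourth moments, so this convergence also holds in $L^2$. Let $\delta\to0$ and then $\eta\to0$. ∎

## D Order and Constant of the Window Gap

**Goal.** By Theorem 3.4(2), it remains to evaluate
$$R^*(p)-\sigma^2=\inf_w\mathbb E(F-v^\top w(D))^2,\qquad F:=f(v_{p-k+1:p}).$$

**Setup.** The generator of $B_t$ is the divergence-free vector field
$$X=\sum_{t=1}^p\Big(u_t\frac\partial{\partial v_t}+v_t\frac\partial{\partial u_t}\Big).$$
Let $\varphi$ act on the last $k$ coordinates of $(v,u)$. Since $XD=0$ and $X^2v=v$,
$$(X^2-1)\big(v^\top w(D)\big)=0,\qquad(X^2-1)F=\varphi. \tag{5}$$
Write $v_{<t}=v_{t-k:t-1}$ and $r_t(v)=v_t-f(v_{<t})$. Define
$$\Lambda=-\frac1{2\sigma^2}\sum_{t=k+1}^p\big(r_t(v)^2+r_t(u)^2\big),\qquad\ell=X\Lambda .$$

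We write $Y_p=O_*(c_p)$ if $\limsup_p\mathbb E|Y_p/c_p|^a<\infty$ for every $a<\infty$. These bounds multiply, by Hölder's inequality. We use two standard results:

- Centered sums of $p$ terms of a stationary, geometrically $\beta$-mixing sequence with all moments finite are $O_*(\sqrt p)$ [Yok80].
- Stationary ergodic square-integrable martingale differences satisfy the central limit theorem [Bil61].

### Step 1: the score

**Lemma D.1.** We have $\ell=O_*(\sqrt p)$ and $X\ell=-\mathcal Ip+O_*(\sqrt p)$. Moreover,
$$\Psi:=\varphi\cdot\Big(\frac{\ell^2}{\mathcal Ip}-1\Big)\quad\text{satisfies}\quad\mathbb E\Psi^2\to2\,\mathbb E\varphi^2 .$$

*Proof.* The variables $\varepsilon_t=r_t(v)$ and $\varepsilon'_t=r_t(u)$ are the innovations of the two copies. Put $A_t=f(u_{<t})-u_{<t}^\top\nabla f(v_{<t})$, and define $A'_t$ by exchanging $u$ and $v$. Then
$$Xr_t(v)=\varepsilon'_t+A_t,\qquad X^2r_t(v)=\varepsilon_t-\varphi(v_{<t},u_{<t}),$$
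and symmetrically for $u$. The summands of $\ell$ are
$$-\sigma^{-2}(2\varepsilon_t\varepsilon'_t+\varepsilon_tA_t+\varepsilon'_tA'_t).$$
They are martingale differences with variance $\mathcal I$. The summands of $X\ell$ have mean $-2\sigma^{-2}(2\sigma^2+\mathbb EA_t^2)=-\mathcal I$. This proves the first two claims.

Deleting the last $\lfloor\sqrt p\rfloor$ summands changes $\ell$ by $O_*(p^{1/4})$. By $\beta$-mixing, the remaining sum is asymptotically independent of $\varphi$. So $(\ell/\sqrt{\mathcal Ip},\varphi)$ converges in law to $(Z,\varphi)$, with $Z$ an independent standard Gaussian. The moment bounds give uniform integrability, and $\mathbb E(Z^2-1)^2=2$. ∎

### Step 2: the lower bound

Condition on the $k$ values that precede each window. The conditional density $\pi$ of $(v,u)$ is proportional to $e^{\tilde\Lambda}$, where $\tilde\Lambda$ extends the sum in $\Lambda$ to $1\le t\le p$ and treats the conditioned values as constants. With $\tilde\ell=X\tilde\Lambda$, we have $\tilde\ell=\ell+O_*(1)$ and $X\tilde\ell=X\ell+O_*(1)$. Hence
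$$J:=\frac{(X^2-1)(\varphi\pi)}\pi=\varphi\,(\tilde\ell^2+X\tilde\ell)+2\tilde\ell\,X\varphi+X^2\varphi-\varphi=\mathcal Ip\,\Psi+O_*(\sqrt p).$$

By Lemma A.2, it suffices to consider $G=F-v^\top w(D)$ with $w$ polynomial. The density $\pi$ has Gaussian decay, and all other factors grow at most polynomially. Integrating by parts twice and using (5) gives
$$\mathbb E[GJ]=\mathbb E[\varphi\,(X^2-1)G]=\mathbb E\varphi^2 .$$
If $\mathbb E\varphi^2>0$, the Cauchy–Schwarz inequality and Lemma D.1 yield
$$R^*(p)-\sigma^2\ge\frac{(\mathbb E\varphi^2)^2}{\mathbb EJ^2}=\frac{C_f+o(1)}{p^2},$$
and the middle expression is positive for every $p\ge k$.

If $\mathbb E\varphi^2=0$, the lower bound is trivial. In that case $\varphi\equiv0$, because $(V,U)$ has a positive density. This forces $\nabla^2f=0$ and $f(0)=0$, so $f$ is linear.

### Step 3: estimating the angle

Let $a_\pm=|\Pi(v\pm u)|^2/p$. Then $a_\pm=2\mathrm{Var}(x_0)+O_*(p^{-1/2})$. For $z=v\pm u$ and $N=\lfloor p/2\rfloor$,
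$$|\Pi z|^2\ge\tfrac12\sum_{j\le N}(z_{2j}-z_{2j-1})^2 .$$
By successive conditioning, these $N$ differences have joint density at most $(2\pi\sigma^2)^{-N/2}$. The volume of a ball then gives $\mathbb P(a_\pm\le t)\le(Ct)^{N/2}$, so $1/a_\pm=O_*(1)$. The angle in Lemma C.1 therefore satisfies
$$\theta=O_*(p^{-1/2}),\qquad e^{|\theta|}=O_*(1).$$

Consequently, a polynomially bounded function of a fixed number of coordinates is $O_*(1)$ uniformly along $\{B_t(v,u):|t|\le|\theta|+1\}$. A sum of $p$ translates of such a function, for instance $X^2\ell$, is uniformly $O_*(p)$. This controls every Taylor remainder below. In particular,
$$\ell(v^\circ,u^\circ)=\ell-\theta X\ell+O_*(1)=\ell+\mathcal Ip\,\theta+O_*(1).$$

Let $\eta$ be $\ell(v^\circ,u^\circ)/(\mathcal Ip)$ clipped to $[-1,1]$, and put $(\hat v,\hat u)=B_\eta(v^\circ,u^\circ)$. Clipping changes a number by at most its square. Thus
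$$(\hat v,\hat u)=B_\tau(v,u),\qquad\tau=\eta-\theta=\frac\ell{\mathcal Ip}+O_*(1/p). \tag{6}$$

### Step 4: the matching predictor

Define $w^\circ\in\mathrm{span}(\hat v,\hat u)$ by
$$\hat v^\top w^\circ=F(\hat v)+\frac{\varphi(\hat v,\hat u)}{2\mathcal Ip},\qquad\hat u^\top w^\circ=(XF)(\hat v,\hat u). \tag{7}$$
By (5), the function $g(t)=F(B_t(\hat v,\hat u))$ solves $g''-g=\varphi(B_t(\hat v,\hat u))$. Variation of constants gives
$$F(v)=g(-\tau)=g(0)\cosh\tau-g'(0)\sinh\tau+\int_0^{-\tau}\sinh(-\tau-t)\,\varphi(B_t(\hat v,\hat u))\,dt .$$
On the interval of integration, $\varphi(B_t(\hat v,\hat u))=\varphi(v,u)+O_*(p^{-1/2})$ uniformly. Since $v=\hat v\cosh\tau-\hat u\sinh\tau$, equations (6) and (7) yield
$$F(v)-v^\top w^\circ=\varphi\cdot\Big(\cosh\tau-1-\frac{\cosh\tau}{2\mathcal Ip}\Big)+O_*(p^{-3/2})=\frac\Psi{2\mathcal Ip}+O_*(p^{-3/2}).$$
By Lemma D.1, the mean square of this error is $(C_f+o(1))/p^2$.

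### Step 5: resolving the signs

It remains to make the predictor a function of $D$. Among the four pairs $(\pm v^\circ,\pm u^\circ)$, choose one that maximizes $\Lambda$, breaking ties lexicographically. Let $w(D)$ be obtained by running Steps 3 and 4 from that pair.

Suppose first that $f$ is odd. Negating $u^\circ$ negates $\eta$ and $\hat u$ and fixes $\hat v$. Negating both vectors fixes $\eta$ and negates $(\hat v,\hat u)$. Both changes preserve the equations (7), so $w=w^\circ$.

Otherwise $\omega=\mathbb E(f(V)+f(-V))^2>0$, and
$$\sum_tr_t(v)^2=\sigma^2p+O_*(\sqrt p),\qquad\sum_tr_t(-v)^2=(\sigma^2+\omega)p+O_*(\sqrt p).$$
The same holds for $u$. Passing to $(v^\circ,u^\circ)$ changes these sums by $O_*(\sqrt p)$. Markov's inequality then gives $\mathbb P(w\ne w^\circ)=O(p^{-a})$ for every $a$. For each choice of signs, $v=\pm\hat v\cosh t\pm\hat u\sinh t$ with $|t|\le|\theta|+1$, so the forecast is $O_*(1)$ by (7). By Hölder's inequality, replacing $w^\circ$ by $w$ changes the risk by $o(p^{-2})$.

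Hence $R^*(p)-\sigma^2\le(C_f+o(1))/p^2$. Together with Step 2, this proves Theorem 3.6. ∎
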